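# Data-dependent Tail Bounds via a Single Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the general data-dependent tail bound of Sefidgaran and Zaidi, the main theorem of their variable-size compressibility framework. Both its Kullback–Leibler form and its Rényi form are obtained with the original hypotheses and constants. The proof computes the mean of one random variable, chosen so that a likelihood ratio cancels. One application of Jensen's inequality then gives the first form, and one further application of Hölder's inequality gives the second. No auxiliary lemma, variational formula or chain rule is needed. We also shorten the proof of their compressibility bound, and show that their bound for optimization trajectories remains true without its rate-distortion term and Lipschitz assumption.

## I. Introduction and problem setup

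Consider a training set $S=(Z_1,\dots,Z_n)\in\mathcal S$ with law $P_S=\mu^{\otimes n}$, where $\mu$ is unknown. A learning algorithm is a conditional distribution $P_{W|S}$ on a hypothesis space $\mathcal W$, and $P=P_SP_{W|S}$ denotes the joint law of $(S,W)$. For a loss function $\ell$, the *generalization error* is

$$\operatorname{gen}(s,w):=\mathbb E_{Z\sim\mu}[\ell(Z,w)]-\frac1n\sum_{i=1}^n\ell(z_i,w).$$

A *data-dependent tail bound* asserts that $f(S,W)\le\Delta(S,W)$ with probability at least $1-\delta$, where typically $f=\operatorname{gen}$ or $f=\operatorname{gen}^2$.

The generalization error has been studied through mutual information [3], [4], PAC-Bayes theory [5], [6], rate-distortion theory [2] and fractal dimension [7]. Sefidgaran and Zaidi [1] connected these approaches through one general tail bound, their Theorem 3. Its original proof is the only one that we know of. It first establishes two lemmas, modeled on [2, Lemma 24], which bound the tail probability by a sup–inf problem with a Lagrange multiplier. It then estimates these problems using the Donsker–Varadhan inequality and its Rényi extension [8]. Other unifying methods start from exponential inequalities [9], a decorrelation lemma [10] or data processing [11]. To our knowledge, they have not been used to derive this theorem.

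**Contributions.** We prove [1, Theorem 3], restated below as Theorem 2, directly. Our observation is that, after conditioning on the failure event, the two divergences in its hypothesis come from the two factors of a *single* density. Dividing by this density gives a random variable whose mean is bounded by cancellation, and both parts of the theorem follow from that mean. The following table compares the two proofs.

| Ingredient | Proof in [1] | This paper |
|---|---|---|
| Conditioning on the failure event | once in each lemma | once |
| Sup–inf lemmas | two | none |
| Chain rule for the KL divergence | in each part | none |
| Inequalities in part i. | Donsker–Varadhan, twice | Jensen |
| Inequalities in part ii. | Jensen, the Rényi variational inequality, Donsker–Varadhan | Hölder, Jensen |

The individual tools are not new. The conditioning is taken from [1]. It is a classical device of Csiszár [12] and Marton [13], also used for strong converses [14]. Changing measure in an exponential moment and then applying Jensen's inequality is the method of Catoni [6] and of Hellström and Durisi [9]. Bégin et al. [15] used Hölder's inequality to obtain Rényi PAC-Bayes bounds. What we add is the choice of the random variable, which merges the conditioning and the change of measure into one step.

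Section II treats compressible algorithms as a first, simple case. Section III, which is independent of it, contains the main theorem. Section IV gives applications, and all proofs are in the appendix.

**Notations.** Logarithms are natural, functions are measurable, and conditional distributions are Markov kernels. The joint law formed from a marginal $\nu_S$ and a kernel $p=(p_s)_{s\in\mathcal S}$ is written $\nu_Sp$. For distributions $p\ll q$ with $r=\mathrm dp/\mathrm dq$, let

$$D_1(p\|q):=\mathbb E_p[\log r],\qquad D_\alpha(p\|q):=\frac1{\alpha-1}\log\mathbb E_p[r^{\alpha-1}]\quad(\alpha>1).$$

Both divergences are $+\infty$ if $p\not\ll q$. A variable $V$ is $\sigma$-subgaussian if $\mathbb E[e^{t(V-\mathbb EV)}]\le e^{t^2\sigma^2/2}$ for all real $t$.

The proof of the main theorem uses two standard inequalities for nonnegative random variables:

$$\mathbb E[\log U]\le\log\mathbb E[U],\tag{1}$$

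$$\mathbb E[U^aV^c]\le\mathbb E[U]^a\,\mathbb E[V]^c\qquad(a,c>0,\ a+c\le1).\tag{2}$$

The first is Jensen's inequality. The second is Hölder's inequality with the constant $1$ as a third factor.

## II. Variable-size compressibility

We recall the notion of [1, Definition 2], with its limit relaxed to a limit superior. Let $(S_i,W_i)$, $i\ge1$, be independent copies of $(S,W)$.

**Definition 1.** Let $0\le R_{s,w}\le R_{\max}<\infty$, $\epsilon\in\mathbb R$ and $\delta>0$. The algorithm is *$(R_{S,W},\epsilon,\delta)$-compressible* if, for each $m$, there are vectors $\hat{\mathbf w}[j]\in\mathcal W^m$, $1\le j\le e^{mR_{\max}}$, such that $\limsup_m\mathbb P(\mathcal E_m)^{1/m}\le\delta$. Here $\mathcal E_m$ is the event that no index $j$ satisfies both

$$\log j\le\sum_{i=1}^mR_{S_i,W_i}\quad\text{and}\quad\sum_{i=1}^m\Big(\operatorname{gen}(S_i,W_i)^2-\operatorname{gen}(S_i,\hat w_i[j])^2\Big)\le m\epsilon.\tag{3}$$

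**Theorem 1** ([1, Theorem 1]). *Suppose that the algorithm is $(R_{S,W},\epsilon,\delta)$-compressible and that $\ell(Z,w)$ is $\sigma$-subgaussian for every $w$. Then, with probability at least $1-\delta$,*

$$\operatorname{gen}(S,W)^2\le\frac{4\sigma^2}{2n-1}\Big(R_{S,W}+\log\frac{\sqrt{2n}}\delta\Big)+\epsilon.\tag{4}$$

The proof, in Appendix A, also rests on the mean of one random variable. It keeps the harmonic weights of [1], and merges the union bound and the Chernoff bounds used there into a single Markov inequality.

## III. General data-dependent bounds

Fix functions $f:\mathcal S\times\mathcal W\to\mathbb R$ and $\Delta:\mathcal S\times\mathcal W\to[0,\infty)$, a space $\hat{\mathcal W}$, and a function $g:\mathcal S\times\hat{\mathcal W}\to\mathbb R$. Following [1], for a law $\nu$ of $(S,W)$ and kernels $p,q$, define

$$\mathfrak T_\alpha(\nu_S,p,q,h):=\mathbb E_{\nu_S}\big[D_\alpha(p_S\|q_S)\big]+\log\mathbb E_{P_Sq}[e^h],$$

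$$\mathcal F^\delta:=\big\{\nu:\ D_1(\nu\|P)\le\log(1/\delta),\ \ f>\Delta\text{ on the support of }\nu\big\}.$$

Let $\mathcal Q(\nu)$ be the set of kernels $p$ from $\mathcal S$ to $\hat{\mathcal W}$ that meet the distortion constraint

$$\mathbb E_{\nu p}\big[\Delta(S,W)-g(S,\hat W)\big]\le\epsilon.\tag{5}$$

With $K(\nu):=D_1(\nu\|\nu_SP_{W|S})$, the two expressions that appear in the theorem are

$$J_1(\nu;p,q,\lambda):=\mathfrak T_1(\nu_S,p,q,\lambda g)-K(\nu)-\lambda\big(\mathbb E_\nu[\Delta]-\epsilon\big),$$

$$J_\alpha(\nu;q,\lambda):=\mathfrak T_\alpha(\nu_S,\nu_{W|S},q,\lambda\log f)-K(\nu)-\lambda\,\mathbb E_{\nu_S}\big[\log\mathbb E_{\nu_{W|S}}[\Delta]\big].$$

We read $e^{\lambda\log f}$ as $0$ where $f\le0$. An expression counts as $+\infty$ if either term of its $\mathfrak T$ is $+\infty$. As in the proofs of [1], "on the support" means almost surely; the topological meaning is also covered in Appendix B.

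### A. Tail bound

The following is the main theorem. It is proved in Appendix B.

**Theorem 2** ([1, Theorem 3]). *Let $\delta\ge0$. Then $f(S,W)\le\Delta(S,W)$ with probability at least $1-\delta$, provided that one of the following conditions holds.*

*i. For some $\epsilon\in\mathbb R$ and every $\nu\in\mathcal F^\delta$,*

$$\inf_{p\in\mathcal Q(\nu)}\ \inf_{q,\ \lambda>0}J_1(\nu;p,q,\lambda)\le\log\delta.$$

*ii. For some $\alpha>1$ and every $\nu\in\mathcal F^\delta$,*

$$\inf_{q,\ \lambda\ge\alpha/(\alpha-1)}J_\alpha(\nu;q,\lambda)\le\log\delta.$$

We prove a quantitative statement. For every event $B\subseteq\{f>\Delta\}$ of positive probability, and all parameters allowed in the infima,

$$J_1\ge\log P(B)\quad\text{and}\quad J_\alpha\ge\log P(B)\qquad\text{at }\nu=P(\cdot\mid B).\tag{6}$$

Only one law $\nu$ is tested. Hence $\epsilon$ may depend on $\nu$, as allowed in [1], and so may $g$, $\hat{\mathcal W}$ and $\alpha$. The product form of $P_S$ is never used. The version with side randomness $U$ [1, Corollary 1] therefore follows on replacing $S$ by $(U,S)$.

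### B. The role of each ingredient

The conditioning is the step that our proof shares with [1]. The next observation, proved in Appendix C, explains why it is kept: at the threshold, the hypothesis concerns no other distribution.

**Proposition 1.** *Let $\delta>0$ and $B=\{f>\Delta\}$. If $P(B)<\delta$, then $\mathcal F^\delta$ is empty. If $P(B)=\delta$, then $\mathcal F^\delta\subseteq\{P(\cdot\mid B)\}$.*

The other two ingredients, Jensen's and Hölder's inequalities, are themselves special cases of (6). To see this, let $\mathcal S$ be a single point and let $B$ be the whole space.

- With $p=q$, $\lambda=1$ and equality in (5), the bound on $J_1$ is Jensen's inequality for $e^g$.
- With $f>0$, $\Delta=tf$, $t\uparrow1$ and $\lambda=\alpha/(\alpha-1)$, the bound on $J_\alpha$ is Hölder's inequality $\mathbb E_q[rf]\le\mathbb E_q[r^\alpha]^{1/\alpha}\,\mathbb E_q[f^\lambda]^{1/\lambda}$, where $r=\mathrm dP_W/\mathrm dq$.

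## IV. Applications

Let $W^{\mathsf T}=(W^t)_{t\in\mathsf T}$ be a finite optimization trajectory with conditional law $\pi_S$ given $S$. Write $\operatorname{gen}(S,W^{\mathsf T})$ for the average of $\operatorname{gen}(S,W^t)$ over $t\in\mathsf T$. In this section, $\ell$ takes values in $[0,1]$ and $0<\delta\le1$.

### A. PAC-Bayes bounds

Theorem 2 gives the following known bound of McAllester type (see [5], [9]). For any fixed prior $q$ on trajectories, with probability at least $1-\delta$,

$$\mathbb E_{\pi_S}\big[\operatorname{gen}(S,W^{\mathsf T})^2\big]\le\frac{D_1(\pi_S\|q)+\log(\sqrt{2n}/\delta)}{2n-1}.\tag{7}$$

Appendix D contains the derivation.

### B. Dimension-based bounds

For a loss that is $\mathfrak L$-Lipschitz with respect to a distortion $\rho\ge0$, [1, Theorem 7] states that, with probability at least $1-\delta$,

$$\mathbb E_{\pi_S}[\operatorname{gen}(S,W^{\mathsf T})]\le\sqrt{\frac{\mathfrak{RD}(S,\epsilon;\pi_S)+\log(\sqrt{2n}\,M/\delta)}{2n-1}+4\mathfrak L\epsilon}.\tag{8}$$

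Here $\mathfrak{RD}$ is the rate-distortion function of $\pi_S$ for the time average of $\rho$. The coupling coefficient $M=M(S)$ is defined by

$$\log M:=\sup_{\nu_S:\ D_1(\nu_S\|P_S)\le\log(1/\delta)}D_1\Big(\pi_S\,\Big\|\int\pi_s\,\nu_S(\mathrm ds)\Big).$$

**Corollary 1.** *Without any Lipschitz assumption, with probability at least $1-\delta$,*

$$\mathbb E_{\pi_S}[\operatorname{gen}(S,W^{\mathsf T})]\le\sqrt{\frac{\log(\sqrt{2n}\,M/\delta)}{2n-1}}.$$

This implies (8), since the omitted terms are nonnegative when $\epsilon\ge0$, and $\mathfrak{RD}=\infty$ when $\epsilon<0$. The corollary is proved in Appendix D. It concerns the bound only, and has no bearing on the experiments of [1].

## V. Conclusion and future works

We have derived both parts of the general tail bound of [1] from the mean of one random variable. The construction of hypothesis books in [1, Theorem 2] is a separate coding statement, which we have neither used nor reproved. Corollary 1 suggests looking for a version of (8) in which the compressibility of the trajectory reduces the coupling term instead of being added to it.

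## Appendix: Proofs

### A. Proof of Theorem 1

Put $\kappa=(2n-1)/(4\sigma^2)$. For fixed $w$, the variable $\operatorname{gen}(S,w)$ is centered and $\sigma/\sqrt n$-subgaussian. With an independent standard Gaussian $N$, the usual computation [16, Theorem 2.6] gives

$$\mathbb E\big[e^{\kappa\operatorname{gen}(S,w)^2}\big]=\mathbb E\big[e^{\sqrt{2\kappa}\,N\operatorname{gen}(S,w)}\big]\le\mathbb E\big[e^{\kappa\sigma^2N^2/n}\big]=\sqrt{2n}.\tag{9}$$

By independence and the bound $\sum_{j\le x}1/j\le1+\log x$, the variable

$$Y:=\sum_{j\le e^{mR_{\max}}}\frac1j\prod_{i=1}^m\frac{e^{\kappa\operatorname{gen}(S_i,\hat w_i[j])^2}}{\sqrt{2n}}$$

has mean at most $1+mR_{\max}$.

Let $\beta$ be the probability that (4) fails. If (4) fails for all $m$ pairs and some $j$ satisfies (3), then the $j$-th term of $Y$ exceeds $\delta^{-m}$. Markov's inequality gives

$$\beta^m\le\mathbb P(\mathcal E_m)+(1+mR_{\max})\,\delta^m.$$

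Taking $m$-th roots and letting $m\to\infty$ yields $\beta\le\delta$. ∎

### B. Proof of Theorem 2

It suffices to prove (6). Indeed, suppose that $B=\{f>\Delta\}$ has probability $\beta>\delta$. Then $\nu=P(\cdot\mid B)$ belongs to $\mathcal F^\delta$, because $D_1(\nu\|P)=\log(1/\beta)$. By (6), both infima at $\nu$ are at least $\log\beta>\log\delta$, so neither condition holds.

Now let $B\subseteq\{f>\Delta\}$ have probability $\beta>0$. Put $\nu=P(\cdot\mid B)$ and $b(s)=P(B\mid S=s)$. Then

$$\frac{\mathrm d\nu_S}{\mathrm dP_S}=\frac b\beta,\qquad\frac{\mathrm d\nu}{\mathrm d(\nu_SP_{W|S})}=\frac{\mathbf 1_B}b,\qquad K(\nu)=-\mathbb E_{\nu_S}[\log b].\tag{10}$$

The last quantity is finite because $b\log b$ is bounded.

In part i., set $G=e^{\lambda g}$. In part ii., set $G=f^\lambda$ and $p=\nu_{W|S}$. Write $\mathbb E$ for expectation under $\nu_Sp$, and let $C=\mathbb E_{P_Sq}[G]$. We may assume that $C$ and the divergence term of $\mathfrak T$ are finite, since otherwise (6) is trivial. Let $r(s,\cdot)=\mathrm dp_s/\mathrm dq_s$.

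The law $\nu_Sp$ has density $br/\beta$ with respect to $P_Sq$. Hence the almost surely positive variable

$$X:=\frac G{b\,r}\qquad\text{satisfies}\qquad\mathbb E[X]=\frac1\beta\,\mathbb E_{P_Sq}\big[G\,\mathbf 1_{\{br>0\}}\big]\le\frac C\beta.\tag{11}$$

*1) Part i.* We have $\lambda g=\log r+\log b+\log X$. The first two terms are integrable, and the third has an integrable positive part by (11). Using (5), and then (1), (10) and (11), we get

$$\begin{aligned}\lambda\big(\mathbb E_\nu[\Delta]-\epsilon\big)&\le\mathbb E[\log r]+\mathbb E[\log b]+\mathbb E[\log X]\\&\le\mathbb E_{\nu_S}[D_1(p_S\|q_S)]-K(\nu)+\log C-\log\beta.\end{aligned}$$

This says that $J_1\ge\log\beta$.

*2) Part ii.* Here $\nu_Sp=\nu$, and almost surely

$$0\le\Delta<f=(bX)^{1/\lambda}\,\big(r^{\alpha-1}\big)^{1/(\lambda(\alpha-1))}.$$

The two outer exponents sum to at most $1$ exactly when $\lambda\ge\alpha/(\alpha-1)$. So (2), applied conditionally on $S$, gives

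$$\lambda\log\mathbb E[\Delta\mid S]\le D_\alpha(p_S\|q_S)+\log b(S)+\log\mathbb E[X\mid S].$$

Taking expectations and using (1), (10) and (11) as before, we get

$$\lambda\,\mathbb E\big[\log\mathbb E[\Delta\mid S]\big]\le\mathbb E_{\nu_S}[D_\alpha(p_S\|q_S)]-K(\nu)+\log C-\log\beta.$$

This says that $J_\alpha\ge\log\beta$. ∎

*Measure-theoretic remarks.* Two points left implicit in [1] require no extra hypothesis.

- If "support" means the topological support on a metric space, take $B$ in the first paragraph to be a closed subset of $\{f>\Delta\}$ with $P(B)>\delta$. Such a set exists by inner regularity.
- The density $r$ has a jointly measurable version when the target $\sigma$-algebra of $p$ and $q$ is countably generated, as on any standard Borel space. Otherwise, restrict to a countably generated sub-$\sigma$-algebra for which $B$ and the given functions remain jointly measurable. This can only decrease the divergence term of $\mathfrak T$, and it leaves the other terms unchanged.

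### C. Proof of Proposition 1

Any $\nu\in\mathcal F^\delta$ satisfies $\nu\ll P$ and $\nu(B)=1$. Hence $P(B)>0$, and

$$0\le D_1\big(\nu\,\|\,P(\cdot\mid B)\big)=D_1(\nu\|P)+\log P(B)\le\log\frac{P(B)}\delta.$$

This is impossible if $P(B)<\delta$, and it forces $\nu=P(\cdot\mid B)$ if $P(B)=\delta$. ∎

### D. Proofs of (7) and Corollary 1

Let $f(s)$ be the left side of (7), and let $\Delta(s)$ be the minimum of $1$ and its right side. Apply part i. of Theorem 2 with $g=\operatorname{gen}^2$ on trajectories, $p=\pi$, $\epsilon=0$ and $\lambda=2n-1$.

Under any $\nu\in\mathcal F^\delta$, we have $\Delta<f\le1$ almost surely. Thus (5) holds, and $\Delta$ equals the right side of (7). The time-averaged loss lies in $[0,1]$, so it is $\tfrac12$-subgaussian by Hoeffding's lemma, and (9) applies with $\kappa=2n-1$. Since $K(\nu)\ge0$,

$$J_1\le\mathbb E_{\nu_S}[D_1(\pi_S\|q)]+\log\sqrt{2n}-(2n-1)\,\mathbb E_\nu[\Delta]=\log\delta.$$

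This proves (7).

For the corollary, take $q=\int\pi_s\,P_S(\mathrm ds)$. The choice $\nu_S=P_S$ is allowed in the definition of $M$, so $D_1(\pi_S\|q)\le\log M$. The result follows from (7) and $\mathbb E_{\pi_S}[\operatorname{gen}]^2\le\mathbb E_{\pi_S}[\operatorname{gen}^2]$. ∎
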